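# Monotonicity is cheap and convexity is not: consistent Moreau–Yosida gradients for nonsmooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradients of the Moreau–Yosida regularization are usually computed only approximately, and the computed vectors need not be monotone or come from any convex function. We study how many subgradient evaluations it takes to restore these properties exactly. Let $f$ be convex and $G$-Lipschitz on $\mathbb R^n$, let $N$ proximal points with parameter $\lambda$ be requested one after another, and let $\kappa=\lambda G^2/\varepsilon\ge1$. With $O(\kappa\log^2(2\kappa N))$ evaluations per request, all answers can be made exact resolvent values of one maximal monotone operator contained in the $\varepsilon$-subdifferential of $f$. If this operator must itself be a subdifferential, the deterministic cost per request is $\min\{n,\kappa N\}$ up to logarithmic factors. For $n\ge\kappa N^2$ the total cost is then $\Theta(\kappa N^2)$, even with randomization. Finally, for any finite convex function that has a minimizer, we compute exact values and gradients of one smooth convex function with the same minimizers. This last procedure is finite at every nonoptimal point, but we do not bound its cost.

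Keywords: Nonsmooth convex optimization, Moreau–Yosida regularization, Inexact proximal point, Monotone operator, Oracle complexity

2020 MSC: Primary 90C25; Secondary 90C60, 47H05

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and is known only through an oracle that returns a value and a subgradient. Problems of this form arise in Lagrangian relaxation, imaging and machine learning.

A standard alternative to subgradient and bundle methods is to apply a smooth method to the Moreau–Yosida regularization $F$ of $f$. This has been done with Newton-type methods [12] and with many conjugate gradient (CG) methods [1, 14, 20, 24]. Each gradient of $F$ requires a proximal point, which finitely many oracle calls can in general only approximate. Approximations made at different points need not fit together.

This is a particular obstacle for the Hestenes–Stiefel formula, which divides by the product of a direction and a gradient difference. Abouyee Mehrizi and Ghanbari [1, Lemma 4.2] assume that the *approximate* gradients are strongly monotone, and they apply to them the Lipschitz bound of the exact gradient. Jauny and Kumar [14, Remark 1] note that monotonicity can fail, and safeguard their formula.

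We ask whether such properties can be enforced rather than assumed, and at what price. If they can, smooth theory applies to (1.1) without a new error analysis for each method. Let $f$ be $G$-Lipschitz, let $N$ proximal points with parameter $\lambda$ be requested, and put $\kappa=\lambda G^2/\varepsilon\ge 1$. Accuracy is measured by the $\varepsilon$-subdifferential $\partial_\varepsilon f$, and only oracle calls are counted. We prove three results.

1. **Exact monotonicity costs at most logarithmic factors.** With $O(\kappa\log^2(2\kappa k))$ calls at the $k$-th request, all answers are exact for one maximal monotone operator $T\subset\partial_\varepsilon f$ (Theorem 4.3). In high dimension, a deterministic procedure needs order $\kappa$ calls for a single approximate proximal point.

2. **Exact convexity costs a factor $N$, capped by the dimension.** If $T$ must be a subdifferential, the deterministic cost per request is $\min\{n,\kappa N\}$ up to logarithmic factors. For $n\ge\kappa N^2$, the total cost is $\Theta(\kappa N^2)$ even for randomized procedures (Theorem 5.5).

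3. **The solution set can be kept.** Let $f$ have a minimizer; it need not be Lipschitz. Finitely many calls at each nonoptimal point give exact values and gradients of one convex function that has a $2/\lambda$-Lipschitz gradient and the same minimizers as $f$ (Theorem 4.6).

Most work on inexact proximal points analyzes a given method or error criterion; see [3, 19, 22, 23]. The closest work is that of Kerger, Molinaro, Jiang and Basu [15]. By shifting cuts downward, they turn noisy first-order data into exact data of a nearby convex function, with an error that grows linearly in $N$. Their smooth version starts from a function that is already smooth and enlarges the smoothness constant by a factor of order $\sqrt{nN}$. The upper bound in our second result places their shift inside the classical cutting-plane loop.

Devolder, Glineur and Nesterov [8] showed that accelerated methods must accumulate oracle errors, by comparison with the nonsmooth lower bound of [21]. That comparison suggests the order $N^2$, but it needs a dimension as large as the total number of calls. Our deterministic lower bound covers every schedule of calls and holds in much smaller dimension. Kornowski and Shamir [17] study the cost of smoothing nonconvex functions. The separation between monotonicity and convexity appears to be new.

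Section 2 defines the two kinds of consistency. Section 3 presents the procedures and Section 4 analyzes them. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Requirements of a consistent smoothing

For a closed proper convex function $\varphi$ and $\lambda>0$, put

$$M_\lambda\varphi(x)=\min_z\Big\{\varphi(z)+\frac1{2\lambda}\|z-x\|^2\Big\},$$

and let $P_\lambda\varphi(x)$ be the minimizer. Thus $F=M_\lambda f$. We write $g\in\partial_\varepsilon f(p)$ if $f(z)\ge f(p)+g^\top(z-p)-\varepsilon$ for all $z$.

**Proposition 2.1.** [4, 13] Let $H=M_\lambda\varphi$.

(i) We have $p=P_\lambda\varphi(x)$ if and only if $(x-p)/\lambda\in\partial\varphi(p)$, and then $\nabla H(x)=(x-p)/\lambda$. The functions $H$ and $\varphi$ have the same infimum and minimizers, and $M_{\lambda'}H=M_{\lambda+\lambda'}\varphi$.

(ii) The functions $H$ of this form are exactly the convex functions with a $1/\lambda$-Lipschitz gradient. They satisfy

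$$H(x')\ge H(x)+\nabla H(x)^\top(x'-x)+\frac\lambda2\|\nabla H(x')-\nabla H(x)\|^2. \tag{2.1}$$

(iii) If $\varphi$ is $\mu$-strongly convex, then $H$ is $\mu/(1+\lambda\mu)$-strongly convex.

(iv) (Minty) A monotone set of pairs $(p,g)$ is maximal if and only if the sums $p+g$ cover $\mathbb R^n$.

(v) If $f$ is a maximum of finitely many affine functions and $g\in\partial_\varepsilon f(p)$, then some convex combination $\bar L$ of them has gradient $g$ and satisfies $\bar L(p)\ge f(p)-\varepsilon$.

Expanding a square also shows that, for $\lambda>0$,

$$(g-g')^\top(p-p')\ge0\quad\Longrightarrow\quad\|p-p'\|\le\|(p+\lambda g)-(p'+\lambda g')\|. \tag{2.2}$$

A *call* at $z$ returns $f(z)$ and some $s\in\partial f(z)$. The affine function $f(z)+s^\top(\cdot-z)$ is the *cut* at $z$.

A *procedure* receives queries $(x_k,\lambda_k)$, $k=1,2,\dots$, each of which may depend on earlier answers. It makes calls at points of its choice and answers with a point $p_k$. We write $g_k=(x_k-p_k)/\lambda_k$. The procedure may store all past data. Computations on stored data, including the solution of auxiliary convex problems, are taken to be exact and are not counted.

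**Definition 2.2.** The answers are *monotone consistent within $\varepsilon$* if there is a maximal monotone operator $T$ such that

$$T(z)\subset\partial_\varepsilon f(z)\ \text{ for all }z,\qquad g_k\in T(p_k)\ \text{ for all }k.$$

They are *convex consistent within $\varepsilon$* if one can take $T=\partial\tilde f$ for a closed proper convex function $\tilde f$. The operator may depend on the whole run.

**Remark 2.3.** Monotone consistency has the following consequences.

(i) We have $p_k=(I+\lambda_kT)^{-1}x_k$. A method that uses these answers therefore performs an exact run on $T$. When all $\lambda_k=\lambda$,

$$(g_k-g_j)^\top(x_k-x_j)\ge\lambda\|g_k-g_j\|^2,$$

so the computed gradients are exactly monotone and $1/\lambda$-Lipschitz.

(ii) Every zero of $T$ is an $\varepsilon$-minimizer of $f$. A zero exists if $f$ has bounded level sets. Indeed, if $x^*$ minimizes $f$, the points $(I+\lambda T)^{-1}x^*$ are $\varepsilon$-minimizers, and any cluster point as $\lambda\to\infty$ is a zero.

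(iii) Each answer meets the accuracy condition used in [1, 12]:

$$f(p_k)+\frac{\|p_k-x_k\|^2}{2\lambda_k}\le M_{\lambda_k}f(x_k)+\varepsilon.$$

That condition alone is weaker, since it allows $g_k=0$ at points with arbitrarily large optimality gap. Our lower bounds concern Definition 2.2, not the weaker condition.

## 3 Procedures for computing consistent answers

The classical approximation of $P_\lambda f(x)$ uses a maximum $m$ of cuts [6]. One computes $p=P_\lambda m(x)$, adds the cut at $p$, and repeats until $f(p)-m(p)$ is small. The three procedures below also bring earlier answers into this subproblem.

### 3.1 A monotone procedure

The procedure stores a number $E$ and finitely many pairs $(q_i,\ell_i)$, $i\in\mathcal I$, where $q_i$ is a point and $\ell_i$ is an affine function. It maintains

$$\ell_i\le f,\qquad f(q_i)-\ell_i(q_i)\le E,\qquad(\nabla\ell_i-\nabla\ell_j)^\top(q_i-q_j)\ge0\qquad(i,j\in\mathcal I). \tag{3.1}$$

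Let $\ell_a$, $a\in\mathcal A$, be a nonempty finite family of cuts, with $\mathcal A\cap\mathcal I=\emptyset$. Define a skew-symmetric matrix $J$ indexed by $\mathcal I\cup\mathcal A$:

$$J_{ij}=(\ell_i-\ell_j)\Big(\frac{q_i+q_j}2\Big),\qquad J_{ai}=-J_{ia}=E,\qquad J_{aa'}=0. \tag{3.2}$$

Here $i,j\in\mathcal I$ and $a,a'\in\mathcal A$. The subproblem $\mathrm{VI}(z,\lambda,\mathcal A)$ asks for a probability vector $w$ such that

$$(\ell_\alpha-\ell)(q)\le(Jw)_\alpha\quad\text{for all }\alpha\in\mathcal I\cup\mathcal A, \tag{3.3}$$

where $\ell=\sum_\alpha w_\alpha\ell_\alpha$ and $q=z-\lambda\nabla\ell$. With a solution we associate

$$\tau=\sum_{a\in\mathcal A}w_a,\qquad v=f(q)-\max_{a\in\mathcal A}\ell_a(q)\ge0.$$

Extending a monotone set by an equilibrium argument goes back to Debrunner and Flor [7], and skew-symmetric descriptions of monotone operators to Krauss [18]. The feature of (3.3) that we need is that the new pair inherits only the part $(1-\tau)E$ of the old error. The rest can absorb $v$.

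**Algorithm 1** (monotone consistency)

**Step 0.** Given $\varepsilon>0$ and a Lipschitz constant $G$, set $\mathcal I=\emptyset$, $E=\varepsilon/2$ and $k=1$.

**Step 1.** Receive $(x_k,\lambda_k)$. Set $q^0=x_k$ and

$$b=\max\{1,16\lambda_kG^2/\varepsilon\},\qquad K=\lceil b\ln(2bk^2)\rceil,\qquad\zeta=\varepsilon/(8k^2K).$$

**Step 2.** For $j=1,\dots,K$:

- (a) Set $z^j=q^{j-1}+(x_k-q^{j-1})/b$, and let $\mathcal A$ consist of the cut at $z^j$.
- (b) Solve $\mathrm{VI}(z^j,\lambda_k/b,\mathcal A)$ and call the oracle at $q$. If $v>\tau E+\zeta$, add the cut at $q$ to $\mathcal A$ and repeat (b).
- (c) Store $(q,\ell)$, increase $E$ by $\zeta$, and set $q^j=q$.

**Step 3.** Let $\mathcal A$ consist of the cut at $q^K$, and solve $\mathrm{VI}(x_k,\lambda_k,\mathcal A)$. Store $(q,\ell)$, increase $E$ by $\varepsilon/(8k^2)$, and answer $p_k=q$. Increase $k$ and go to Step 1.

### 3.2 A convex procedure

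Following [15], new cuts are lowered so that they cannot contradict earlier answers.

**Algorithm 2** (convex consistency)

**Step 0.** Given $\delta_k>0$ with $\sum_k\delta_k\le\varepsilon$, set $C_0\equiv-\infty$, $E_0=0$ and $k=1$.

**Step 1.** Receive $(x_k,\lambda_k)$, and let $m$ be the cut at $x_k$.

**Step 2.** Set $\psi=\max\{C_{k-1},m-E_{k-1}\}$ and $p=P_{\lambda_k}\psi(x_k)$. Call the oracle at $p$. If $f(p)-E_{k-1}>\psi(p)+\delta_k$, replace $m$ by its maximum with the new cut and repeat Step 2.

**Step 3.** Answer $p_k=p$. Set $\ell_k=\psi(p)+g_k^\top(\cdot-p)$, $C_k=\max\{C_{k-1},\ell_k\}$ and $E_k=E_{k-1}+\delta_k$. Increase $k$ and go to Step 1.

### 3.3 A convex procedure that keeps the solution set

Algorithm 2 may change the minimizers. To avoid this, we replace the shift by a contraction of function values toward a known value of $f$. We also split the regularization into two halves.

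Fix $\lambda$ and put $\sigma=\lambda/2$. Let $\mu\ge0$ be a known modulus of strong convexity of $f$; the choice $\mu=0$ is always allowed. In Algorithm 3 only, the cut at $z$ includes the extra term $\frac\mu2\|\cdot-z\|^2$.

**Algorithm 3** (values and gradients with the same minimizers)

**Step 0.** Given $\eta_k>0$ with $\eta=\sum_k\eta_k<1$, set $\nu=(1-\eta)\mu/(1+\sigma\mu)$, $\Phi_0(r)=r$, $C_0\equiv-\infty$, $b_0=+\infty$ and $k=1$.

**Step 1.** Receive $x_k$, and let $m$ be the cut at $x_k$.

**Step 2.** Set

$$\psi=\max\{C_{k-1},\Phi_{k-1}\circ M_\sigma m\},\qquad p=P_\sigma\psi(x_k),\qquad u=P_\sigma m(p).$$

Call the oracle at $u$. If $f(u)-m(u)>\eta_k\|p-u\|^2/(2\sigma)$, replace $m$ by its maximum with the new cut and repeat Step 2.

**Step 3.** Set $p_k=p$ and $u_k=u$. Return the gradient $g_k=(x_k-p)/\sigma$ and the value $\psi(p)+\sigma\|g_k\|^2/2$. Set

$$\ell_k=\psi(p)+g_k^\top(\cdot-p)+\tfrac\nu2\|\cdot-p\|^2,\qquad C_k=\max\{C_{k-1},\ell_k\},$$

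$$b_k=\min\{b_{k-1},f(u)\},\qquad\Phi_k(r)=\Phi_{k-1}(r)-\eta_k(r-b_k).$$

Increase $k$ and go to Step 1.

## 4 Consistency and global convergence

Algorithms 1 and 2 are analyzed under the following hypothesis.

**Assumption A.** The function $f$ is convex and $G$-Lipschitz on $\mathbb R^n$.

Every affine minorant of $f$ then has a gradient of norm at most $G$.

**Lemma 4.1.** Let Assumption A and (3.1) hold. Then $\mathrm{VI}(z,\lambda,\mathcal A)$ has a solution, and every solution has these properties.

(i) $\ell\le f$, and $(\nabla\ell-\nabla\ell_i)^\top(q-q_i)\ge0$ for all $i\in\mathcal I$.

(ii) $f(q)-\ell(q)\le(1-\tau)E+v$.

(iii) $v\le2G\|q-y\|$ whenever $\mathcal A$ contains the cut at $y$.

(iv) If the cut at $q$ is added to $\mathcal A$, every solution of the new subproblem, marked by primes, satisfies $v'^2\le4\lambda G^2\tau'v$.

*Proof.* Put $\Psi_\alpha(w)=(Jw)_\alpha-\ell_\alpha(q)$. Since $w^\top Jw=0$, condition (3.3) says that $\Psi(w)^\top(w'-w)\ge0$ for every probability vector $w'$. This variational inequality has a solution because $\Psi$ is continuous and the simplex is compact and convex [10]. In fact $\Psi$ is affine and monotone, so the subproblem reduces to a convex quadratic program.

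The function $\ell$ is a convex combination of minorants of $f$. By (3.1),

$$J_{ij}=(\ell_i-\ell_j)(q_i)-\tfrac12(\nabla\ell_i-\nabla\ell_j)^\top(q_i-q_j)\le(\ell_i-\ell_j)(q_i),$$

$$J_{ia}=-E\le\ell_i(q_i)-f(q_i)\le(\ell_i-\ell_a)(q_i).$$

Row $i$ of (3.3) therefore gives $(\ell_i-\ell)(q)\le(\ell_i-\ell)(q_i)$, which proves (i).

Row $a$ reads $\ell_a(q)-\ell(q)\le(1-\tau)E$, which proves (ii). For (iii), note that $f$ minus the cut at $y$ is $2G$-Lipschitz and vanishes at $y$.

For (iv), extend $w$ by a zero entry. It satisfies the old rows of (3.3) and violates the new row by at most $v$. Averaging these rows with the weights $w'$ gives

$$(\ell'-\ell)(q)\le w'^\top Jw+\tau'v.$$

Averaging the rows for $w'$ with the weights $w$ gives $(\ell-\ell')(q')\le w^\top Jw'$. We add the two inequalities and use skew-symmetry and $q-q'=\lambda(\nabla\ell'-\nabla\ell)$. This yields $\|q-q'\|^2\le\lambda\tau'v$. Now apply (iii) to the new solution with $y=q$. □

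**Lemma 4.2.** Under Assumption A, Algorithm 1 maintains (3.1) and $\varepsilon/2\le E\le\varepsilon$. It makes at most $K\log_2(8k^2K)$ calls at query $k$.

*Proof.* Query $k$ increases $E$ by $\varepsilon/(4k^2)$. These increments sum to less than $\varepsilon/2$, which gives the bounds on $E$.

Consider one pass through (a)–(c). Let $v_1,v_2,\dots$ and $\tau_1,\tau_2,\dots$ be the successive values in (b). The parameter $\lambda=\lambda_k/b$ satisfies $\lambda G^2\le\varepsilon/16$. Since $\|q-z^j\|\le\lambda G$, Lemma 4.1(iii) gives $v_1\le\varepsilon/8$.

If the $r$-th solution is rejected and $r\ge2$, then $v_r>\tau_rE$. By Lemma 4.1(iv),

$$v_r^2\le\tfrac\varepsilon4\tau_rv_{r-1}\le\tfrac12\tau_rE\,v_{r-1}\le\tfrac12v_rv_{r-1}.$$

Thus $r$ rejections imply $\zeta<v_r\le2^{-r-2}\varepsilon$. The pass uses two calls more than it has rejections, so it uses at most $\log_2(\varepsilon/\zeta)=\log_2(8k^2K)$ calls. On acceptance, Lemma 4.1(i) and (ii) give (3.1) with $E+\zeta$ in place of $E$.

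It remains to check Step 3, which needs no new call. Let $s^j$ be the gradient of the function stored with $q^j$, so that $q^j+(\lambda_k/b)s^j=z^j$. We have $\|q^1-q^0\|\le\lambda_kG/b$, and (2.2) gives

$$\|q^{j+1}-q^j\|\le\|z^{j+1}-z^j\|=(1-1/b)\|q^j-q^{j-1}\|.$$

Also $q^K+\lambda_ks^K-x_k=(b-1)(q^{K-1}-q^K)$. By Lemma 4.1(i) and (2.2), the point $q$ of Step 3 satisfies

$$\|q-q^K\|\le\|x_k-q^K-\lambda_ks^K\|\le(1-1/b)^K\lambda_kG\le\frac{\lambda_kG}{2bk^2}.$$

Hence $v\le\lambda_kG^2/(bk^2)\le\varepsilon/(16k^2)$ by Lemma 4.1(iii). The increase of $E$ in Step 3 therefore preserves (3.1). □

**Theorem 4.3 (Monotone consistency).** Let Assumption A hold. For every finite or infinite sequence of queries, the answers of Algorithm 1 are monotone consistent within $\varepsilon$. Query $k$ takes

$$O\big(\kappa_k\log^2(2\kappa_kk)\big)\quad\text{calls},\qquad\kappa_k=\max\{1,\lambda_kG^2/\varepsilon\},$$

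where the implied constant is absolute.

*Proof.* The count follows from Lemma 4.2. By the same lemma, the stored pairs $(q_i,\nabla\ell_i)$ form a monotone subset of the graph of $\partial_\varepsilon f$, which is a closed set.

Fix $N$. After query $N$, continue the run hypothetically with parameter $1$ and a dense sequence of query points. Let $T_N$ be the closure of the set of all pairs stored in that run. It is monotone and lies in the graph of $\partial_\varepsilon f$. Its second components are bounded by $G$, so the sums $p+g$ over $T_N$ form a closed set. This set is dense, hence equal to $\mathbb R^n$. By Proposition 2.1(iv), $T_N$ is maximal. This settles finite runs.

For an infinite run, the maps $R_N=(I+T_N)^{-1}$ are nonexpansive and satisfy $\|R_Nx-x\|\le G$. By the Arzelà–Ascoli theorem, a subsequence converges pointwise to a map $R$. The set $T=\{(Rx,x-Rx):x\in\mathbb R^n\}$ is monotone, lies in the graph of $\partial_\varepsilon f$, and is maximal by Proposition 2.1(iv). Each $(p_k,g_k)$ belongs to $T_N$ for $N\ge k$, so it is monotonically related to every pair of $T$. By maximality it belongs to $T$. □

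The next proposition gives the upper bounds that Section 5 matches. The function $\tilde f$ is formed as in [15, Lemma 3.2], and the first count is the usual null-step estimate [9, 16].

**Proposition 4.4.** Under Assumption A, the answers of Algorithm 2 are convex consistent within $\varepsilon$, with $f-\varepsilon\le\tilde f\le f$. Query $k$ takes at most $2\lceil8\lambda_kG^2/\delta_k\rceil$ calls. With a different initial model $m$, it takes $O(n\log(2+\lambda_kG^2/\delta_k))$ calls.

*Proof.* We claim that

$$C_k\le f,\qquad C_k(p_i)=\ell_i(p_i)\ge f(p_i)-E_k\quad(i\le k).$$

If this holds for $k-1$, then $\psi\le f$ and $\psi(p_i)=\ell_i(p_i)$ for $i<k$. Moreover $\ell_k\le\psi$, with equality at $p_k$. Together with the test in Step 2, this gives the claim for $k$.

Hence $\tilde f=\max\{f-\varepsilon,\sup_k\ell_k\}$ lies between $f-\varepsilon$ and $f$, and $\ell_k$ supports it at $p_k$. The two bounds on $\tilde f$ imply $\partial\tilde f\subset\partial_\varepsilon f$.

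Fix $k$ and drop it from $x_k,\lambda_k,\delta_k$. Put $\varphi=\max\{C_{k-1},f-E_{k-1}\}$ and $D=8\lambda G^2$. At the $j$-th execution of Step 2, let

$$v_j=\varphi(p^j)-\psi^j(p^j),\qquad r_j=M_\lambda\varphi(x)-M_\lambda\psi^j(x).$$

Then $0\le r_j\le v_j\le2G\|p^j-x\|\le2\lambda G^2$.

Suppose $p^j$ is rejected. Then $v_j>\delta$, and $\psi^{j+1}-\psi^j$ is nonnegative, $2G$-Lipschitz and equal to $v_j$ at $p^j$. Strong convexity of the proximal subproblem gives

$$r_j-r_{j+1}\ge\min_{d\ge0}\Big\{\frac{d^2}{2\lambda}+\max\{0,v_j-2Gd\}\Big\}=\frac{v_j^2}D. \tag{4.1}$$

Thus $r_{j+1}\le r_j-r_j^2/D$, and so $r_j\le D/j$. Put $j_0=\lceil D/\delta\rceil$. If there were $2j_0-1$ rejections, we would have $r_{j_0}\le\delta$ and $r_{2j_0}<\delta-j_0\delta^2/D\le0$, which is impossible. Including the call at $x$, there are at most $2j_0$ calls.

For the last assertion, first run $t$ steps of the center of gravity method on $\varphi+\|\cdot-x\|^2/(2\lambda)$, over the ball of radius $\lambda G$ about $x$. Put all the resulting cuts into $m$. This is also a valid run on $\psi^1+\|\cdot-x\|^2/(2\lambda)$, which has the same values and admits the same subgradients at the called points. The minimizer of this function lies in the ball, and its oscillation there is at most $3\lambda G^2$.

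The best error after $t$ steps is at most $(2/3)^{t/n}$ times the oscillation [5, Theorem 2.1]. Hence $r_1\le3\lambda G^2(2/3)^{t/n}$. Once this is at most $\delta^2/D$, (4.1) excludes a rejection. □

For Algorithm 3 we use a different hypothesis.

**Assumption B.** The function $f:\mathbb R^n\to\mathbb R$ attains its minimum $f^*$, and $f-\frac\mu2\|\cdot\|^2$ is convex, where $\mu\ge0$.

Write $h=M_\sigma f$ and $H_i=f(u_i)+\|p_i-u_i\|^2/(2\sigma)$. Note that $H_i\ge h(p_i)$ and $M_\sigma h=F$.

**Lemma 4.5.** Let Assumption B hold. After query $k$ of Algorithm 3,

$$C_k\le\Phi_k(f^*)+h-f^*,\qquad C_k(p_i)=\ell_i(p_i)\ge\Phi_k(H_i)\quad(i\le k). \tag{4.2}$$

Step 2 ends after finitely many calls whenever $x_k$ is not a minimizer of $f$.

*Proof.* Each $\Phi_k$ is affine with slope in $[1-\eta,1]$. Since $f^*\le b_k\le H_i$ for $i\le k$, we have $\Phi_k(f^*)\ge\Phi_{k-1}(f^*)$ and $\Phi_k(H_i)\le\Phi_{k-1}(H_i)$.

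Assume (4.2) for $k-1$. Since $M_\sigma m\le h$, every $\psi$ formed during query $k$ satisfies

$$\psi\le\Phi_{k-1}(f^*)+h-f^*,\qquad\psi(p_i)=\ell_i(p_i)\quad(i<k). \tag{4.3}$$

By Proposition 2.1(iii), $\psi$ is $\nu$-strongly convex. Hence $\ell_k\le\psi$, with equality at $p_k$. On acceptance,

$$M_\sigma m(p_k)=H_k-\big(f(u_k)-m(u_k)\big)\ge H_k-\eta_k(H_k-b_k).$$

Therefore $\psi(p_k)\ge\Phi_{k-1}(H_k)-\eta_k(H_k-b_k)=\Phi_k(H_k)$. These facts prove (4.2).

Now suppose Step 2 repeats forever, generating $m^j,\psi^j,p^j,u^j$. The functions $\psi^j$ lie between $\psi^1$ and the bound in (4.3), so $(p^j)$ is bounded. Since $m^1\le m^j\le f$, the sequence $(u^j)$ is bounded too.

Pass to a subsequence with $u^j\to\bar u$. Each model contains the cut at the preceding point of the subsequence, and $f$ is locally Lipschitz. Thus $f(u^j)-m^j(u^j)\to0$. All the tests fail, so $p^j-u^j\to0$. From $(p^j-u^j)/\sigma\in\partial m^j(u^j)$ and $m^j\le f$, we conclude that $\bar u$ minimizes $f$.

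Next, $\psi^j(p^j)\ge\Phi_{k-1}(m^j(u^j))$, and the right side tends to $\Phi_{k-1}(f^*)$. Passing to the limit in the subgradient inequality for $\psi^j$ at $p^j$, and using (4.3), we obtain

$$h(z)-f^*\ge(x_k-\bar u)^\top(z-\bar u)/\sigma\quad\text{for all }z.$$

Since $h(\bar u)=f^*$ and $\nabla h(\bar u)=0$, this forces $x_k=\bar u$. □

**Theorem 4.6 (Exact smoothing with the same solutions).** Let Assumption B hold. For every run of Algorithm 3, all returned values and gradients are those of one convex function $\tilde F$ with a $2/\lambda$-Lipschitz gradient. This function satisfies

$$(1-\eta)(F-f^*)\le\tilde F-\min\tilde F\le F-f^*\quad\text{on }\mathbb R^n. \tag{4.4}$$

In particular, $\tilde F$ and $f$ have the same minimizers. If $\mu>0$, then $\tilde F$ is $(1-\eta)\mu/(1+\lambda\mu)$-strongly convex.

*Proof.* Let $\Phi$ be the last of the functions $\Phi_k$, or their limit, which exists because $f^*\le b_k\le b_1$. Put

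$$\tilde f=\max\{\Phi\circ h,\ \sup_k\ell_k\},\qquad\tilde F=M_\sigma\tilde f.$$

By (4.2), $\tilde f(p_k)=\ell_k(p_k)$, so $g_k\in\partial\tilde f(p_k)$. Thus the data returned at $x_k$ are $\tilde F(x_k)$ and $\nabla\tilde F(x_k)$. Also by (4.2),

$$(1-\eta)(h-f^*)\le\tilde f-\Phi(f^*)\le h-f^*.$$

Apply $M_\sigma$ and use $M_\sigma((1-\eta)\varphi)\ge(1-\eta)M_\sigma\varphi$. This gives (4.4), with $\min\tilde F=\Phi(f^*)$.

Finally, $\tilde f$ is $\nu$-strongly convex. Hence $\tilde F$ has modulus $\nu/(1+\sigma\nu)\ge(1-\eta)\mu/(1+\lambda\mu)$. □

**Corollary 4.7 (Global convergence).** Let $f:\mathbb R^n\to\mathbb R$ be convex with bounded level sets. Consider a method that uses only values and gradients, finitely many per iteration. Suppose its iterates $z_j$ satisfy $H(z_j)\to\min H$ for every convex $H$ with bounded level sets and a $2/\lambda$-Lipschitz gradient.

If Algorithm 3 supplies its data, then either the method queries a solution of (1.1), or the distance from $z_j$ to the solution set tends to zero. Any bound on $H(z_j)-\min H$ that depends only on $j$, $\lambda$ and the initial distance to the minimizers holds for $F(z_j)-f^*$ after division by $1-\eta$.

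*Proof.* The run is an exact run on $\tilde F$. By (4.4), $\tilde F$ has bounded level sets and the same minimizers as $F$, and its optimality gap is at least $1-\eta$ times that of $F$. □

When $\mu>0$, the computed gradients are exactly strongly monotone and Lipschitz. These are the two properties used for the Hestenes–Stiefel direction in [1, Lemma 4.2].

## 5 The price of convexity

In this section all queries use the same parameter $\lambda$, and $\kappa=\lambda G^2/\varepsilon$. We put $g_0=0$.

The first lemma isolates the difference between the two kinds of consistency. For a convex function, each change of gradient along a chain of queries must be paid for by a decrease in value.

**Lemma 5.1.** Let the answers at $x_1,\dots,x_N$ be convex consistent within $\varepsilon$. Suppose that a number $S>0$ and an affine function $a\le f$ satisfy:

(i) $0\le s^\top(x_j-x_k)\le S$ for all $j<k$ and every $\varepsilon$-subgradient $s$ of $f$ at any point;

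(ii) $\varepsilon+f(x_1)-\min\{a(x_1),a(x_N)\}+\frac\lambda2\|\nabla a\|^2\le S/100$.

Then $\frac\lambda2\sum_{k=1}^N\|g_k-g_{k-1}\|^2<0.07\,S$.

*Proof.* Let $H=M_\lambda\tilde f$, so that $g_k=\nabla H(x_k)$. By (2.1) and (i),

$$\frac\lambda2\sum_{k=2}^N\|g_k-g_{k-1}\|^2\le H(x_1)-H(x_N). \tag{5.1}$$

For $r\in[0,1]$, put $z=x_1+r(x_N-x_1)$ and $s=\nabla H(z)$. Then $s\in\partial_\varepsilon f(z-\lambda s)$. Since $f\ge a$,

$$f(x_1)\ge a(z)-\lambda\nabla a^\top s+\lambda\|s\|^2-r\,s^\top(x_N-x_1)-\varepsilon.$$

Using $2\nabla a^\top s\le\|\nabla a\|^2+\|s\|^2$ and (ii), we get

$$r\,s^\top(x_1-x_N)+\frac\lambda2\|s\|^2\le\frac S{100}.$$

At $r=0$ this gives $\frac\lambda2\|g_1\|^2\le S/100$. Together with (i), it also gives

$$H(x_1)-H(x_N)\le\int_0^1\min\Big\{S,\frac S{100r}\Big\}\,dr=\frac S{100}(1+\ln100).$$

The result follows from (5.1), since $2+\ln100<7$. □

We shall adapt the resisting oracle of Nemirovski and Yudin [21]. To work in low dimension, we replace its orthonormal vectors by a restricted isometry family. The next estimate is standard in compressed sensing [11].

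**Lemma 5.2.** There is an absolute constant $c_0$ with the following property. If $N,t\ge1$ and $d\ge c_0t\ln(2N)$, there are $e_1,\dots,e_{2Nt}\in\mathbb R^d$ such that, for every coefficient vector $c$ and every index set $B$ with $|B|\le t$,

$$\Big\|\sum_{i\in B}c_ie_i\Big\|^2\le1.1\|c_B\|^2,\qquad\sqrt{1.1}\,\Big\|\sum_ic_ie_i\Big\|\ge0.9\|c_B\|-\frac{0.1\|c\|_1}{\sqrt t}. \tag{5.2}$$

*Proof.* By [2, 11], there is an absolute constant $c_1$ with this property: if $1\le s\le M$ and $d\ge c_1s\ln(3M/s)$, some $d\times M$ matrix $W$ satisfies $0.9\|c\|^2\le\|Wc\|^2\le1.1\|c\|^2$ for all $c$ with at most $s$ nonzero entries. Take $s=2t$ and $M=2Nt$, and let $e_i$ be the columns. The first inequality follows.

Split $c=c^0+c^1+\cdots$ into disjoint groups of $t$ entries, in order of decreasing magnitude. Then $\|c^0\|\ge\|c_B\|$ and $\sum_{j\ge1}\|c^j\|\le\|c\|_1/\sqrt t$. Polarization gives $|(Wc^0)^\top Wc^j|\le0.1\|c^0\|\|c^j\|$ for $j\ge1$. Hence

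$$\sqrt{1.1}\,\|c^0\|\|Wc\|\ge(Wc^0)^\top Wc\ge0.9\|c^0\|^2-0.1\|c^0\|\|c\|_1/\sqrt t,$$

which proves the second inequality. □

Both inequalities remain true if some $e_i$ are replaced by $-e_i$.

**Theorem 5.3 (Errors must add up).** Let $t_1,\dots,t_N$ be positive integers, let $t=\max_kt_k$, and let $n\ge N+c_0t\ln(2N)$. Suppose a deterministic procedure makes at most $t_k$ calls at query $k$. Suppose it is convex consistent within $\varepsilon$ for every $f$ satisfying Assumption A, every oracle for $f$, and every sequence of at most $N$ queries. Then

$$\varepsilon\ge\frac{\lambda G^2}{100}\sum_{k=1}^N\frac1{t_k}.$$

*Proof.* Put $S=\lambda G^2\sum_k1/t_k$, and suppose $\varepsilon<S/100$. Choose $\theta>0$ with

$$\varepsilon+N\theta+\lambda N\theta^2/2\le S/100,\qquad N\theta^2\le G^2/12. \tag{5.3}$$

Write $z=(y,w)\in\mathbb R^N\times\mathbb R^{n-N}$. Take the vectors $e_i\in\mathbb R^{n-N}$ from Lemma 5.2, and put $\gamma=G/\sqrt{1.2}$.

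*The function and the queries.* Before query $k$, choose $\alpha_k\in(0,\theta]$ so small that $\alpha_k|y_k|\le\theta$ at all points called so far. Put

$$a_k(z)=\sum_{j\le k}(\alpha_jy_j-\theta).$$

Let $x_k$ have the coordinate $y_k=S/\alpha_k$ and all other coordinates zero.

When the procedure calls at $z=(y,w)$ during query $k$, select an unused index $i$ that maximizes $|e_i^\top w|$. Change the sign of $e_i$, if necessary, so that $e_i^\top w\ge0$. Create the affine piece

$$L_i(y',w')=a_k(y',w')+\gamma e_i^\top w'.$$

Reply with the maximum at $z$ of all pieces created so far, and with the gradient of the earliest piece attaining it.

After the answer, make extra calls at the origin, if needed, so that the set $B_k$ of indices used at query $k$ has exactly $t_k$ elements. Let $f_k$ be the maximum of the pieces created up to this time, and put $f=\max\{f_N,a_N\}$. These functions are $G$-Lipschitz, because $N\theta^2+1.1\gamma^2\le G^2$.

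Suppose $L_i$ was created at the called point $z$ during query $k$. Then $a_j(z)\le a_k(z)$ for all $j\ge k$. By the choice of $i$, neither a later piece nor $a_N$ exceeds $L_i$ at $z$. So the replies through query $k$ are valid for $f_k$, and all replies are valid for $f$. Note also that

$$L_i(x_k)=\begin{cases}S-j\theta,&j\ge k,\\-j\theta,&j<k,\end{cases}\qquad i\in B_j. \tag{5.4}$$

*Each answer must use new pieces.* The guarantee for $f_k$ gives $g_k\in\partial_\varepsilon f_k(p_k)$. By Proposition 2.1(v), there is a probability vector $\pi^k$ on $B_1\cup\dots\cup B_k$ such that $\bar L=\sum_i\pi_i^kL_i$ has gradient $g_k$ and $\bar L(p_k)\ge f_k(p_k)-\varepsilon$.

Let $\rho$ be the mass of $\pi^k$ on $B_k$. Let $\hat L$ be the average of the pieces in $B_k$. Then $\hat L\le f_k$, and $\|\nabla\hat L\|^2\le N\theta^2+G^2/t_k$ by (5.2). Using (5.4) and (5.3), we find

$$\begin{aligned}\rho S\ge\bar L(x_k)&\ge\hat L(p_k)-\varepsilon+\lambda\|g_k\|^2\\&=S-k\theta-\varepsilon+\lambda\big(\|g_k\|^2-\nabla\hat L^\top g_k\big)\\&\ge S-N\theta-\varepsilon-\tfrac\lambda4\|\nabla\hat L\|^2\ge S-\tfrac S{100}-\tfrac S4.\end{aligned}$$

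Thus $\rho\ge0.74$.

Put $c=\pi^k-\pi^{k-1}$, with $\pi^0=0$. Then $\|c\|_1\le2$. Since $\pi^{k-1}$ vanishes on $B_k$, we also have $\|c_{B_k}\|\ge0.74/\sqrt{t_k}$. The $w$-component of $g_k-g_{k-1}$ is $\gamma\sum_ic_ie_i$, so (5.2) gives

$$\|g_k-g_{k-1}\|^2\ge\frac{(0.9\cdot0.74-0.2)^2}{1.1\cdot1.2}\,\frac{G^2}{t_k}\ge0.16\,\frac{G^2}{t_k}.$$

Therefore

$$\frac\lambda2\sum_{k=1}^N\|g_k-g_{k-1}\|^2\ge0.08\,S. \tag{5.5}$$

*The contradiction.* We apply Lemma 5.1 to $f$ with $a=a_N$. We have $a_N(x_k)=S-N\theta$ for every $k$. Together with (5.4), this shows that condition (i) holds for the gradient of each piece of $f$. By Proposition 2.1(v), it holds for every $\varepsilon$-subgradient. Condition (ii) follows from (5.3), since $f(x_1)\le S$ and $\|\nabla a_N\|^2\le N\theta^2$. The lemma now contradicts (5.5). □

If all $t_k\ge2$, Proposition 4.4 with $\delta_k=8\lambda G^2/\lfloor t_k/2\rfloor$ attains $\varepsilon=24\lambda G^2\sum_k1/t_k$. So Theorem 5.3 is sharp up to an absolute constant for every such schedule. In particular, a schedule can give convex consistency within a fixed $\varepsilon$ in all dimensions and for all $N$ only if $\sum_k1/t_k<\infty$. For monotone consistency, $t_k$ need only grow like $\log^2k$.

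In high dimension, randomization does not help.

**Theorem 5.4.** Suppose a measurable randomized procedure answers $N$ queries with at most $Q\ge1$ calls in total, where $Q\le\kappa N^2/200$ and $n>101Q$. Then there are a function satisfying Assumption A, an oracle for it, and a rule choosing each query from the earlier answers, for which the answers are convex consistent within $\varepsilon$ with probability zero.

*Proof.* Put $S=\lambda G^2N^2/Q$, so that $\varepsilon\le S/200$. Let $e_1,\dots,e_{101Q}$ be a uniformly random orthonormal family, and let $f(z)=G\max_ie_i^\top z$. The oracle uses the smallest maximizing index.

Starting with $U_0=\emptyset$, ask the query

$$x_k=-\frac SG\sum_{i\in U_{k-1}}e_i.$$

A consistent answer must have the form $g_k=G\sum_i\pi_i^ke_i$ with a probability vector $\pi^k$. If it does not, the procedure has already failed. Otherwise put $B_k=\operatorname{supp}\pi^k\setminus U_{k-1}$ and $U_k=U_{k-1}\cup B_k$.

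Almost surely, $U_k$ contains only indices that the oracle has returned. To see this, use induction on $k$. Fix the random seed, the list of returned indices, and the sets $U_1,\dots,U_{k-1}$; there are finitely many choices of the last two. On the corresponding event, $g_k$ agrees with a function of the returned vectors alone. Given those vectors, the others span a uniformly random proper subspace of their orthogonal complement. Such a subspace contains a prescribed nonzero vector with probability zero, which proves the claim. Hence $\sum_k|B_k|\le Q$ almost surely.

Suppose that this inequality holds and that the answers are convex consistent. Let $a$ be the average of the pieces $Ge_i^\top z$ with $i\notin U_N$. Then $a(x_k)=0=f(x_1)$ for all $k$, and $\frac\lambda2\|\nabla a\|^2\le S/200$. Also $Ge_i^\top(x_j-x_k)\in\{0,S\}$ for $j<k$. Both conditions of Lemma 5.1 therefore hold.

The $\varepsilon$-subgradient inequality, evaluated at the origin, gives $g_k^\top p_k\ge a(p_k)-\varepsilon$. If $\rho$ is the mass of $\pi^k$ on $B_k$, then

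$$-(1-\rho)S=g_k^\top x_k\ge\lambda\|g_k\|^2-\lambda\nabla a^\top g_k-\varepsilon\ge-S/100.$$

Thus $\rho\ge0.99$ and $\|g_k-g_{k-1}\|^2\ge0.98\,G^2/|B_k|$. Since $\sum_k1/|B_k|\ge N^2/Q$, we get $\frac\lambda2\sum_k\|g_k-g_{k-1}\|^2\ge0.49\,S$. This contradicts Lemma 5.1.

The procedure therefore fails almost surely, and Fubini's theorem provides a fixed family $(e_i)$ on which it does so. □

We can now state the main result. Let $t_{\rm mon}$ be the least positive integer $t$ for which some deterministic procedure, with at most $t$ calls per query, is monotone consistent within $\varepsilon$ on all instances satisfying Assumption A with at most $N$ queries. Define $t_{\rm cvx}$ in the same way for convex consistency.

**Theorem 5.5 (Separation).** There are absolute constants $c,C>0$ such that, for all $n\ge2$, $N\ge1$ and $\kappa\ge1$,

$$c\min\{\kappa,n\}\le t_{\rm mon}\le C\kappa\ln^2(2\kappa N),$$

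$$c\min\Big\{\kappa N,\frac n{\ln(2N)}\Big\}\le t_{\rm cvx}\le C\min\{\kappa N,\ n\ln(2\kappa N)\}.$$

If $n\ge\kappa N^2$, convex consistency takes $\Theta(\kappa N^2)$ calls in total. This holds even for randomized procedures that need only succeed with positive probability against adaptively chosen queries.

*Proof.* The upper bounds follow from Theorem 4.3 and from Proposition 4.4 with $\delta_k=\varepsilon/N$.

Let $t=t_{\rm cvx}$. If $c_0t\ln(2N)>n/2$, its lower bound holds. Otherwise apply Theorem 5.3 to $N'=\min\{N,\lfloor n/2\rfloor\}$ queries. This gives

$$t\ge\kappa N'/100\ge\min\{\kappa N,n/3\}/100.$$

For a single query, only the case $r=0$ in the proof of Lemma 5.1 is needed. The proof of Theorem 5.3 then uses nothing about the procedure except the guarantee $g_1\in\partial_\varepsilon f(p_1)$. This gives the lower bound on $t_{\rm mon}$.

The last assertion follows from Theorem 5.4 and the upper bound on $t_{\rm cvx}$. □

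**Remark 5.6.** The lower bounds also apply to other smoothing techniques. Suppose a procedure returns exact gradients of a convex function $H$ with a $1/\lambda$-Lipschitz gradient and $|H-f|\le\delta$ on $\mathbb R^n$. Then $H=M_\lambda\tilde f$ for some $\tilde f$, by Proposition 2.1(ii).

For $s=\nabla H(x)$ and $p=x-\lambda s$, we have $\|s\|\le G$ and $H(p)\le H(x)-\lambda\|s\|^2/2$. Hence

$$f(z)\ge H(x)+s^\top(z-x)-\delta\ge f(p)+s^\top(z-p)-2\delta-\lambda G^2/2.$$

So the answers are convex consistent within $2\delta+\lambda G^2/2$. With the usual choice $\lambda=\delta/G^2$, any such technique needs order $N^2$ calls for $N$ gradients in high dimension.

## 6 Conclusions and future works

For a Lipschitz convex function, approximate Moreau–Yosida gradients can be made exactly monotone and Lipschitz at the cost of logarithmic factors. Making them the exact gradients of one convex function, with the same $\varepsilon$-subdifferential accuracy, costs a factor equal to the number of queries when the dimension is large. Thus the accumulation of errors in this setting is caused by the requirement of a convex potential. A variant with a relative stopping test keeps the solution set, and so carries smooth convergence theorems over to problem (1.1).

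We have counted only oracle calls. All three procedures store their past answers, so they give up the low memory of CG methods. It remains open whether bounded memory is possible, whether the logarithms in Theorem 4.3 can be removed, and how many calls Algorithm 3 needs.
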